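# Convergence Analysis of the SRIVC Iteration: A Global Theorem for Models with a Full Numerator, and Sharp Local Sampling Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) defines its estimate as the limit of an iteration. We study when that iteration converges. The denominator order and the input hold are assumed known, the input is persistently exciting and uncorrelated with the noise, and model poles are reflected into the stable part of the Nyquist band.

Suppose that the output is interpolated linearly and that the model numerator is full, meaning that the model is biproper, or has relative degree one under a zero-order-hold input. Let $h$ be the sampling period. If every system pole satisfies $(\operatorname{Re}\lambda)^2+2(\operatorname{Im}\lambda)^2<(\pi/h)^2$, we prove that the iteration converges from almost every initial model, almost surely for all large sample sizes, to a strongly consistent estimate. The condition does not involve the order, the zeros, or the input and noise spectra.

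We also compute the Jacobian of the large-sample iteration at the true system. For a full numerator, a sufficiently lightly damped mode prevents convergence to the true system from almost every initial model once it exceeds about 60.3% of the Nyquist frequency with a zero-order hold on the output, or 88.6% with linear interpolation. The Nyquist condition therefore does not ensure generic consistency of the algorithm.

## 1 Introduction

SRIVC has been a standard tool for estimating continuous-time (CT) transfer functions from sampled data since its introduction by Young and Jakeman [1]; see [2]. Each step filters the data through the current model and solves a linear instrumental variable problem. Much of its theory describes the limit of these steps. For example, the efficiency theorem in [3] assumes that the limit exists and is consistent. A user also needs to know whether the limit will be reached from the initial model at hand.

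The aim of this paper is to give conditions for convergence at a fixed sampling period. In discrete time (DT), the corresponding bootstrap estimator reaches the true parameter in one large-sample step whenever its normal matrix is non-singular [4]. Liu, Wang and Zheng [5] stated a local one-step result in continuous time. Pan, González, Welsh and Rojas [6], whose paper is our starting point, brought the intersample behaviour of the input into the analysis. They concluded that SRIVC is generically consistent under the Nyquist condition when the input hold is known. Their convergence argument asserts that the Jacobian of the iteration vanishes at the true parameter.

That argument treats the filtered output as though the output were available in continuous time, whereas the algorithm has to interpolate it. González et al. [7] isolate the resulting error and control its effect on the normal matrix by taking the sampling period small; see also the corrigendum [8]. For convergence, [7] refers back to [6]. It is shown in [9] that the DT and CT refined methods have the same limiting points when the model has relative degree zero or one. The recent description of the criterion minimised by the DT method in [10] is also conditional on convergence. To our knowledge, no earlier result gives global convergence of the sampled-output algorithm at an explicit sampling period, or determines when its true fixed point is stable.

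We obtain three results under the assumptions listed in Section 3, which include a known denominator order and a known input hold.

- **Global convergence (Theorem 1).** Let the numerator be full, let the output use a first-order hold (FOH), and let model poles be reflected into the stable Nyquist band. If the system poles lie in an explicit ellipse, the iteration converges from almost every initial model for large samples. The ellipse contains all poles of modulus below $1/\sqrt2$ times the Nyquist frequency.
- **A sharp local condition (Theorem 2).** For a full numerator, the true system attracts the iteration if $\operatorname{Re}K(\lambda h)>1/2$ at every pole, where $K$ is the transform of the output interpolation kernel. It is unstable if the reverse strict inequality holds at some pole. A matrix version holds for every numerator degree.
- **Failure below the Nyquist frequency (Theorem 3 and Corollary 3).** The resulting frequency limits also apply to every numerator degree when all modes have a common small decay rate and the input has a spectral density bounded above and away from zero. There are open sets of systems for which almost no initial model leads to the true parameter.

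The global result comes from an exact identity. One large-sample step multiplies the value of the model denominator at a true pole $\lambda$ by the mean of $\lambda^2/((x-\lambda)^2+\pi^2)$, in units where $h=1$. The mean is taken under a probability distribution on the real line. This distribution depends on the current model, but the mean can be bounded without knowing it.

Section 2 defines the iteration. Section 3 states and proves the results, Section 4 gives examples, and Section 5 concludes. Supporting lemmas are in the Appendix.

## 2 Preliminaries

Time is measured in sampling periods. A pole $\lambda$ below is thus $h$ times the physical pole, and the Nyquist frequency is $\pi$. Put
$$
\Omega=\{s:|\operatorname{Im}s|<\pi\},\qquad D_0=\{s\in\Omega:\operatorname{Re}s<0\}.
$$
Let $\mathcal A$ be the set of real monic polynomials of degree $n\ge1$ with all zeros in $D_0$. It is open in $\mathbb R^n$. It is also connected, since all zeros can be moved along straight lines to $-1$. For a monic polynomial $C$ with zeros $c_l$, write $\tilde C(z)=\prod_l(z-e^{c_l})$. "Null" and "almost every" refer to Lebesgue measure on the coefficients.

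For a stable proper $F(p)$, let $[F](z)$ be the DT transfer function obtained by interpolating a sequence, filtering it by $F$, and sampling. The interpolation is a zero-order hold (ZOH), or a FOH, which joins consecutive samples linearly. The interpolation kernels have transforms
$$
K(s)=\frac{1-e^{-s}}{s}\quad\text{(ZOH)},\qquad
K(s)=\frac{4\sinh^2(s/2)}{s^2}\quad\text{(FOH)}. \tag{1}
$$
Subscripts $u$ and $y$ on $[\,\cdot\,]$ and $K$ indicate the input and output holds. The map $F\mapsto[F]$ is linear but not multiplicative.

The data are $(u_k,y_k)$, $k=1,\dots,N$, where
$$
y=[G^*]_u\,u+v,\qquad G^*=B^*/A^*. \tag{2}
$$
The model is $B/A$, with $\deg A=n$ and $\deg B\le m\le n$. Its coefficient vector is denoted by $\theta$.

Given the current denominator $A$, an SRIVC step finds polynomials $A^+$ and $B^+$, of degrees at most $n$ and $m$, such that $A^+(0)=1$ and
$$
\frac1N\sum_{k=1}^N\Big(\Big[\frac{p^l}{A^2}\Big]_u u\Big)_k
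\Big(\Big[\frac{A^+}{A}\Big]_y y-\Big[\frac{B^+}{A}\Big]_u u\Big)_k=0,
\qquad l=0,\dots,n+m. \tag{3}
$$
The filters start from rest. We write $N=\infty$ when the average is replaced by the stationary expectation.

The instrument vector in [6] is the one in (3) multiplied by a Sylvester matrix of the current model. That matrix cancels when the model is coprime, as [6] assumes. We take (3) as the definition. The current numerator then plays no role, and an *initial model* is simply a denominator $A_0$.

The matrix of the linear system (3) is the *normal matrix*. If it is non-singular and $\deg A^+=n$, we rescale $(A^+,B^+)$ to make $A^+$ monic and write $A^+=T_N(A)$.

The analysis in [6] assumes that every iterate is stable and satisfies the Nyquist condition. We enforce both properties by reflection. Fix a rectangle
$$
D=\{s:-\alpha<\operatorname{Re}s<-\epsilon,\ |\operatorname{Im}s|<\beta\},
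\qquad 0\le\epsilon<\alpha\le\infty,\quad 0<\beta\le\pi .
$$
The default choice is $D=D_0$. Let $\phi:\mathbb C\to\overline D$ be repeated reflection in the sides of $D$. This map is 1-Lipschitz, commutes with conjugation and fixes $\overline D$. Let $S(A)$ be the monic polynomial obtained by applying $\phi$ to the zeros of $A$. The iteration is
$$
A_{j+1}=S(T_N(A_j)),\qquad B_{j+1}=B^+ . \tag{4}
$$
It starts in $\mathcal A_D$, the set of $A\in\mathcal A$ with all zeros in $D$. It *breaks down* if $T_N(A_j)$ is undefined or $A_{j+1}\notin\mathcal A$.

**Definition 1.** The numerator is *full* if $m=n$, or if $m=n-1$ and the input hold is a ZOH.

This is a condition on the model. The system may have any relative degree, provided that $\deg B^*\le m$.

## 3 Theoretical Results

We make the following assumptions.

**Assumption 1.** $A^*$ is monic of degree $n$, and its zeros $\lambda_1,\dots,\lambda_n$ lie in $D$. The polynomials $A^*$ and $B^*$ are coprime, and $\deg B^*\le m$.

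**Assumption 2.** The pair $(u,v)$ is stationary and ergodic with finite second moments, and $E\{u_kv_l\}=0$ for all $k,l$.

**Assumption 3.** The input is persistently exciting of order $2n+1$. That is, the support of its spectral measure has at least $2n+1$ points.

**Assumption 4.** The system input is generated by a known ZOH or FOH, which is used in all the input filters in (3).

Repeated poles are allowed. For stable DT filters, put $\langle f,g\rangle=E\{(fu)_k(gu)_k\}$. By Assumption 3, this is an inner product on
$$
\mathcal V=\{P/\tilde A^{*2}:\deg P\le 2n\}.
$$

**Theorem 1 (Global convergence).** *Let Assumptions 1–4 hold. Suppose that the numerator is full, the output hold is a FOH, and*
$$
q:=\max_l\frac{|\lambda_l|^2}{\pi^2-(\operatorname{Im}\lambda_l)^2}<1. \tag{5}
$$
*Then there is a null set $\mathcal N\subset\mathcal A_D$ for which the following statements hold.*

1. *Let $N=\infty$ and $A_0\in\mathcal A_D\setminus\mathcal N$. The iteration never breaks down, and*
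$$
|A_j(\lambda_l)|\le q^j|A_0(\lambda_l)|\quad\text{for all } j,l. \tag{6}
$$
*Moreover, $\theta_j-\theta^*=O(\bar q^{\,j})$ for every $\bar q\in(q,1)$.*

2. *With probability one, there are estimates $\hat\theta_N\to\theta^*$ with the following property. For each $A_0\in\mathcal A_D\setminus\mathcal N$ and all sufficiently large $N$, the iterates converge to $\hat\theta_N$ as $j\to\infty$.*

3. *If $u$ is white and $\overline D$ is a compact subset of $D_0$, then $\mathcal N$ can be taken empty. The sample size required in Statement 2 can then be chosen independently of $A_0$.*

**Proof of Theorem 1, Statement 1.** Steps 1 and 2 apply to either output hold and do not use (5).

*Step 1: the large-sample map.* Fix $A\in\mathcal A$ and put
$$
P_1=\tilde A\,[A^+/A]_y,\qquad P_2=\tilde A\,[B^+/A]_u .
$$
Since the numerator is full, Lemma 1 gives three facts.

- The map $(A^+,B^+)\mapsto(P_1,P_2)$ is a bijection on pairs of polynomials of degrees at most $n$ and $m$.
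- We have $[G^*]_u=B_d/\tilde A^*$, where $\deg B_d\le m$ and $B_d$ is coprime to $\tilde A^*$.
- The instrument filters span $\{Q/\tilde A^2:\deg Q\le n+m\}$.

The noise drops out by Assumption 2. For $N=\infty$, equation (3) therefore becomes
$$
\Big\langle \frac{Q}{\tilde A^2},\ \frac{P_1B_d-P_2\tilde A^*}{\tilde A\tilde A^*}\Big\rangle=0
\quad\text{whenever }\deg Q\le n+m. \tag{7}
$$
Every multiple $(P_1,P_2)=c(\tilde A^*,B_d)$ is a solution. For this solution,
$$
[A^+/A]_y=c\,\tilde A^*/\tilde A. \tag{8}
$$

The real monic polynomials $\tilde A$ and $\tilde A^*$ have the same degree, and neither vanishes on $(-\infty,0]$. Hence
$$
\rho_A(x):=\frac{\tilde A^*(-e^x)}{\tilde A(-e^x)}>0\qquad(x\in\mathbb R). \tag{9}
$$
Let $w>0$ be the weight in Lemma 2. By Lemmas 1 and 2, the coefficient of $p^n$ in $A^+$ is $c$ for a ZOH and $c\int\rho_Aw\,dx$ for a FOH. There is thus a unique $c>0$ that makes $A^+$ monic. Call the resulting polynomial $T(A)$. The map $T$ is real analytic on $\mathcal A$, and Lemma 1(b) gives
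$$
T(A)(0)=cA(0)\tilde A^*(1)/\tilde A(1)\ne0 .
$$
It follows that $T_\infty(A)=T(A)$ whenever the normal matrix is non-singular.

Consider the matrix
$$
\Phi(A)=\big(\langle z^k/\tilde A^2,\ z^l/(\tilde A\tilde A^*)\rangle\big)_{k,l=0}^{n+m}.
$$
If it is non-singular, then (7) forces $P_1B_d=P_2\tilde A^*$. By coprimeness, the solutions above are the only ones, so the normal matrix is non-singular. This applies at $A=A^*$, where $\Phi$ is a positive definite Gram matrix.

*Step 2: an exact recursion.* Write $f\equiv g$ when $(f-g)/A^*$ is analytic in $D$. Apply Lemma 2 to $F=T(A)/A$, use (8), and multiply by $A$. This gives
$$
T(A)(p)=\frac{c\,A(p)\,\tilde A^*(e^p)}{K_y(p)\,\tilde A(e^p)}+M_A(p)A(p),
$$
where
$$
M_A(p)=(-p)^\nu\int_{\mathbb R}\frac{c\,\rho_A(x)w(x)}{(x-p)^2+\pi^2}\,dx, \tag{10}
$$
with $\nu=1$ for a ZOH and $\nu=2$ for a FOH.

The functions $A(p)/\tilde A(e^p)$, $\tilde A^*(e^p)/A^*(p)$ and $1/K_y(p)$ are analytic in $\Omega$. Therefore
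$$
T(A)\equiv M_A\,A. \tag{11}
$$

At $A=A^*$ we have $T(A^*)=A^*$ and $c=1$. Lemma 2 with $F=1$ gives $M_{A^*}=1-1/K_y$. As $A\to A^*$, the function $\rho_A$ tends uniformly to one, so $M_A\to M_{A^*}$ locally uniformly in $\Omega$. Since
$$
T(A)-A^*\equiv M_A\,(A-A^*),
$$
the Jacobian $J$ of $T$ at $A^*$ is multiplication by $1-1/K_y$ modulo $A^*$. Its eigenvalues are
$$
M_{A^*}(\lambda_l)=1-\frac1{K_y(\lambda_l)},\qquad l=1,\dots,n. \tag{12}
$$
They are non-zero by Lemma 1(c). By Lemma 4, the initial models at which the large-sample iteration eventually breaks down form a null set. This is $\mathcal N$.

*Step 3: a bound independent of the model.* For a FOH, (9) and the choice of $c$ show that $c\rho_Aw$ is a probability density. For real $x$ and $p\in\Omega$,
$$
|(x-p)^2+\pi^2|=|x-p+\mathrm i\pi|\,|x-p-\mathrm i\pi|\ge\pi^2-(\operatorname{Im}p)^2 .
$$
Consequently,
$$
|M_A(p)|\le\frac{|p|^2}{\pi^2-(\operatorname{Im}p)^2}
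\quad\text{for all }A\in\mathcal A,\ p\in\Omega. \tag{13}
$$

*Step 4: reflection.* The quotient $V_j=A_{j+1}/T(A_j)$ is a product of factors $(p-\phi(\zeta))/(p-\zeta)$, one for each zero $\zeta\notin\overline D$ of $T(A_j)$. For $p\in D$,
$$
|p-\phi(\zeta)|=|\phi(p)-\phi(\zeta)|\le|p-\zeta|.
$$
Thus $V_j$ is analytic in $D$ and $|V_j|\le1$ there. Iterating (11) yields
$$
A_j-A^*\equiv H_jA_0,\qquad H_j=\prod_{k<j}V_kM_{A_k}. \tag{14}
$$
Evaluation at $\lambda_l$, together with (13), proves (6).

Given $\bar q\in(q,1)$, choose closed discs in $D$ about the distinct zeros of $A^*$ on which the right side of (13) is at most $\bar q$. On these discs $|H_j|\le\bar q^{\,j}$. The polynomial $A_j-A^*$ has degree below $n$, and by (14) it is the Hermite interpolant of $H_jA_0$ at the zeros of $A^*$. Cauchy's estimates give
$$
\|A_j-A^*\|\le C\bar q^{\,j}\|A_0\|, \tag{15}
$$
where $C$ does not depend on $j$ or $A_0$. Finally, $B_{j+1}$ is an analytic function of $A_j$ that equals $B^*$ at $A^*$. It converges at the same rate. ∎

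**Proof of Theorem 1, Statement 2.** By (12) and (13), the spectral radius of $J$ is at most $q$. Work on the event of probability one in Lemma 3. Lemma 5(a) gives a neighbourhood $\mathcal B$ of $A^*$ on which $T_N$ is a contraction for all large $N$. Its fixed point $\hat A_N$ tends to $A^*$. By Lemma 3, the corresponding numerator tends to $B^*$. This pair defines $\hat\theta_N$.

Let $A_0\notin\mathcal N$. Its large-sample orbit reaches the interior of $\mathcal B$ at some step $j_0$. At each preceding point, the limiting normal matrix is non-singular. Hence $T_N\to T$ uniformly near each of these finitely many points. Since $S$ is continuous, the first $j_0$ sample iterates exist for large $N$ and tend to the large-sample ones. The sample orbit therefore enters $\mathcal B$ and converges to $\hat A_N$. ∎

**Proof of Theorem 1, Statement 3.** We first show that $\Phi(A)$ is non-singular throughout $\mathcal A$, using a residue argument of the kind in [11]. Suppose that $\deg P\le n+m$ and that $P/(\tilde A\tilde A^*)$ is orthogonal to all the instrument filters. Put
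$$
P^\#(z)=z^{n+m}P(1/z),\qquad L(z)=z^{2n}\tilde A(1/z)\tilde A^*(1/z).
$$
For white input, orthogonality means
$$
\oint_{|z|=1}\frac{Q(z)}{z^{m-n+1}\tilde A(z)^2}\,\frac{P^\#(z)}{L(z)}\,dz=0
\quad\text{whenever }\deg Q\le n+m .
$$
The polynomial $L$ has no zero in the closed unit disc. The polynomial $z^{m-n+1}\tilde A^2$ has degree $n+m+1$ and all its zeros lie inside the disc. As $Q$ varies, the first fraction takes every possible set of principal parts at these zeros. Thus $z^{m-n+1}\tilde A^2$ divides $P^\#$, which forces $P=0$.

The set $\overline{\mathcal A_D}$ is now a compact subset of $\mathcal A$ containing every iterate, so breakdown is impossible for $N=\infty$. By (15), one step number $j_0$ takes all initial models into a fixed smaller ball inside $\mathcal B$. Moreover, $S\circ T_N\to S\circ T$ uniformly on $\overline{\mathcal A_D}$. The proof of Statement 2 is therefore uniform in $A_0$. ∎

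For a ZOH on the output, the measure in (10) is positive but no longer has unit mass. We obtain a weaker result.

**Corollary 1.** *Let the output hold be a ZOH, with $\alpha<\infty$ and $\beta<\pi$. Theorem 1 remains true with $q$ replaced by*
$$
q_0=\pi\sqrt q\,\Big(\frac{e^\alpha}{\cos(\beta/2)}\Big)^n,
$$
*provided that $q_0<1$.*

**Proof of Corollary 1.** Only Step 3 changes, and now $c=1$. For $t>0$ and $z=|z|e^{\mathrm i\omega}$,
$$
|t+z|^2=(t+|z|)^2-4t|z|\sin^2(\omega/2)\ge(t+|z|)^2\cos^2(\omega/2).
$$
If the zeros of $A$ lie in $\overline D$, it follows that $\rho_A\le(e^\alpha/\cos(\beta/2))^n$. Also $w\le1$, and the Cauchy–Schwarz inequality gives
$$
\int_{\mathbb R}\frac{dx}{|(x-p)^2+\pi^2|}\le\frac{\pi}{\sqrt{\pi^2-(\operatorname{Im}p)^2}}.
$$
Substitution in (10) gives the required replacement for (13). ∎

The map $T$ does not depend on the instruments. This extends the large-sample bounds to other refined methods.

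**Corollary 2.** *Take $N=\infty$ in Theorem 1, and replace Assumptions 2 and 3 by joint stationarity of all signals, with finite second moments. At each step, use any $n+m+1$ instruments whose cross-moments with $v$ vanish at all lags, and pass the residual in (3) through any stable DT filter. If the iteration does not break down, then the bounds in Statement 1 hold.*

**Proof of Corollary 2.** For the solution constructed in Step 1, the residual is $c(\tilde A^*/\tilde A)v$. This remains uncorrelated with the instruments after filtering. It therefore solves the modified equations, and uniqueness gives the same update $T$. ∎

This includes the noise-model prefilter of the RIVC method. It also includes instruments generated from the reference signal in a digitally controlled loop.

**Remark 1.** For $n\ge2$ and $D=D_0$, the one-step factor $q$ cannot be reduced. Let a conjugate pair of zeros of $A$ approach $\operatorname{Re}\lambda_l\pm\mathrm i\pi$, with the other zeros fixed. The density $c\rho_Aw$ then concentrates at $x=\operatorname{Re}\lambda_l$, and (13) approaches equality at $p=\lambda_l$.

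**Remark 2.** Standard implementations reflect only unstable poles. They coincide with (4), for $D=D_0$, whenever the iterates satisfy the Nyquist assumption of [6]. For simple system poles and $N=\infty$, the hypotheses of Theorem 1 ensure this whenever
$$
q\sum_l\frac{|A_0(\lambda_l)|}{(\pi-|\operatorname{Im}\lambda_l|)\,|A^{*\prime}(\lambda_l)|}<1 .
$$
Indeed, $|T(A_j)(\lambda_l)|\le q|A_0(\lambda_l)|$. Partial fractions then give $|T(A_j)/A^*-1|<1$ outside $\Omega$, so $T(A_j)$ has no zero there.

We next drop condition (5) and allow any numerator degree. Let $\mathcal P$ be the space of real polynomials of degree below $n$. For $a\in\mathcal P$, define
$$
t(a)=[aG^*/A^*]_u,\qquad r(a)=[a/A^*]_y\,[G^*]_u ,
$$
and put $\mathcal W=\{[b/A^*]_u:\deg b\le m\}$. The filter $t(a)$ applies $a/A^*$ to the exact noise-free output. The filter $r(a)$ applies it to the interpolated output. All these filters belong to $\mathcal V$.

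By coprimeness and Lemma 1, $t$ is injective and the instrument filters at $A^*$ span $t(\mathcal P)\oplus\mathcal W$. Let $\Pi$ be the orthogonal projection of $\mathcal V$ onto this subspace. Define the linear map $\Gamma:\mathcal P\to\mathcal P$ by
$$
\Pi r(a)-t(\Gamma a)\in\mathcal W. \tag{16}
$$

**Theorem 2 (Local convergence and divergence).** *Let Assumptions 1–4 hold, with any $m\le n$ and either output hold.*

1. *The limiting normal matrix at $A^*$ is non-singular if and only if $\Gamma$ is. In that case, $A^*$ is a fixed point of $T_\infty$ with Jacobian $I-\Gamma^{-1}$. For a full numerator, the eigenvalues of $\Gamma$ are $K_y(\lambda_1),\dots,K_y(\lambda_n)$, and none equals $0$ or $1$.*

2. *Suppose that every eigenvalue of $\Gamma$ has real part greater than $1/2$. There is a neighbourhood $\mathcal B$ of $A^*$ such that, with probability one for all large $N$, every initial model in $\mathcal B$ leads to the same limit $\hat\theta_N$. Moreover, $\hat\theta_N\to\theta^*$.*

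3. *Suppose that $\Gamma$ is non-singular and has an eigenvalue with real part less than $1/2$. There is a neighbourhood $\mathcal B$ of $A^*$ such that the following hold for $N=\infty$, and with probability one for all large $N$. The initial models whose iterates all lie in $\mathcal B$ form a null set. If $1$ is not an eigenvalue of $\Gamma$, then from almost every initial model in $\mathcal A_D$ infinitely many iterates lie outside $\mathcal B$.*

**Proof of Theorem 2, Statement 1.** For $N=\infty$, equation (3) says that
$$
\mathcal E=[A^+/A]_y[G^*]_u-[B^+/A]_u
$$
is orthogonal to the instrument filters.

At $A=A^*$, write $(A^+,B^+)=c(A^*,B^*)+(a,b)$ with $a\in\mathcal P$. Then $\mathcal E=r(a)-[b/A^*]_u$. By (16), the equation $\Pi\mathcal E=0$ requires $\Gamma a=0$ and then determines $b$. The solution space has dimension $1+\dim\ker\Gamma$ and contains $(A^*,B^*)$. Since $A^*(0)\neq0$, the assertion on the normal matrix follows.

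Now differentiate at the true system, using monic denominators. Let $a$, $a^+$ and $b^+$ be the variations of $A$, $A^+$ and $B^+$. The variation of the instruments contributes nothing, because $\mathcal E=0$ there. The variation of $\mathcal E$ is
$$
r(a^+-a)+t(a)-[b^+/A^*]_u .
$$
Applying $\Pi$ and (16) gives $\Gamma(a^+-a)+a=0$. Thus $a^+=(I-\Gamma^{-1})a$.

For a full numerator, Step 1 above shows that the normal matrix at $A^*$ is non-singular. The remaining assertions follow from (12) and Lemma 1(c). ∎

**Proof of Theorem 2, Statements 2 and 3.** For $\kappa\ne0$,
$$
|1-1/\kappa|^2=1+\frac{1-2\operatorname{Re}\kappa}{|\kappa|^2}.
$$
The Jacobian therefore has spectral radius below one in Statement 2, and above one in Statement 3. Lemmas 3 and 5 prove Statement 2 and the first part of Statement 3.

If $1$ is not an eigenvalue of $\Gamma$, then $I-\Gamma^{-1}$ is non-singular. So is the Jacobian of $T_N$ at $A^*$ for all large $N$. Apply Lemma 4 to the null set of points whose orbits stay in $\mathcal B$. ∎

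**Remark 3.** Treating the output as a CT signal replaces $r$ by $t$. This gives $\Gamma=I$ and the zero Jacobian found in [6]. With sampled output and a full numerator, the Jacobian is never zero. For small poles, its eigenvalues are
$$
-\lambda/2+O(\lambda^2)\quad\text{(ZOH)},\qquad
\lambda^2/12+O(\lambda^4)\quad\text{(FOH)}.
$$
This explains the faster convergence under a FOH that is reported empirically in [6]. The condition $\operatorname{Re}K_y>1/2$ resembles Ljung's positive real condition for recursive methods [12]. Here it concerns the hold and is tested at the system poles.

For lightly damped systems, the same pole condition emerges for every numerator degree.

**Theorem 3 (Lightly damped systems).** *Let $n$ be even, $0\le m\le n$ and $D=D_0$. Let Assumptions 2 and 4 hold, and let $u$ have a spectral density bounded above and away from zero. Fix $0<\omega_1<\dots<\omega_{n/2}<\pi$ and a real polynomial $B^*$ of degree at most $m$ with $B^*(\mathrm i\omega_l)\ne0$ for all $l$. Put*
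$$
A^*(p)=\prod_l\big((p+\sigma)^2+\omega_l^2\big).
$$
*As $\sigma\downarrow0$, the eigenvalues of $\Gamma$ tend to $K_y(\pm\mathrm i\omega_l)$, $l=1,\dots,n/2$.*

**Proof of Theorem 3.** Complexify all spaces, and use the basis $a_l=A^*/(p-\lambda_l)$ of $\mathcal P$. Put $z_l=e^{\lambda_l}$, and let $g_l$ be the residue of $G^*$ at $\lambda_l$. As $\sigma\to0$, the $z_l$ remain separated and the $g_l$ have finite non-zero limits.

For $f\in\mathcal V$, let $\ell_k(f)$ be the coefficient of $(z-z_k)^{-2}$ in $f$. This functional vanishes on $\mathcal W$, and on $t(a_l)$ for $l\ne k$. Formula (18) and its derivative in $\lambda$ give
$$
\ell_l(t(a_l))=K_u(\lambda_l)g_lz_l^2,\qquad
\ell_l(r(a_l))=K_y(\lambda_l)K_u(\lambda_l)g_lz_l^2 .
$$
Hence $e_l=r(a_l)-K_y(\lambda_l)t(a_l)$ has only simple poles. Its partial fraction coefficients stay bounded, so $\|e_l\|=O(\sigma^{-1/2})$. Applying $\ell_k$ to (16) gives
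$$
\Gamma_{kl}=K_y(\lambda_l)\delta_{kl}+\frac{\ell_k(\Pi e_l)}{K_u(\lambda_k)g_kz_k^2}. \tag{17}
$$

It remains to bound $\ell_k$. The norm of $\mathcal V$ is equivalent, uniformly in $\sigma$, to the $L^2$ norm on the unit circle. If $f=P/\tilde A^{*2}$, then $P(z)/\prod_l(1-\bar z_lz)^2$ belongs to the Hardy space $H^2$ and has the same $L^2$ norm as $f$. The bound for point evaluation in $H^2$ yields
$$
|P(z_k)|\le\|f\|_{L^2}\,(1-|z_k|^2)^{-1/2}\prod_l|1-\bar z_lz_k|^2
\le C\sigma^{3/2}\|f\| .
$$
Since $\ell_k(f)=P(z_k)/\prod_{l\ne k}(z_k-z_l)^2$, we have $\|\ell_k\|=O(\sigma^{3/2})$. As $\|\Pi e_l\|\le\|e_l\|$, the last term of (17) is $O(\sigma)$. ∎

On the imaginary axis, $\operatorname{Re}K(\mathrm i\omega)$ equals $\sin\omega/\omega$ for a ZOH and $4\sin^2(\omega/2)/\omega^2$ for a FOH. Each function decreases on $(0,\pi)$ and equals $1/2$ at a unique point $\omega_c$.

| Output hold | Equation for $\omega_c$ | $\omega_c$ | $\omega_c/\pi$ |
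|---|---|---|---|
| ZOH | $2\sin\omega=\omega$ | 1.895 | 0.603 |
| FOH | $2\sqrt2\sin(\omega/2)=\omega$ | 2.783 | 0.886 |

Also, $K(\mathrm i\omega)\notin\{0,1\}$ for $0<|\omega|<\pi$. In the setting of Theorem 3, for sufficiently small $\sigma$, the iteration is therefore locally convergent if every $\omega_l<\omega_c$. If some $\omega_l>\omega_c$, both conclusions of Theorem 2, Statement 3 hold.

**Corollary 3 (Failure of generic consistency).** *Let $D=D_0$, let Assumptions 2–4 hold, and use either output hold. Suppose that either*

- *$n\ge2$ and the numerator is full; or*
- *$n$ is even, $m\le n$ is arbitrary, and $u$ has a spectral density bounded above and away from zero.*

*There is a non-empty open set of systems satisfying Assumption 1, each with the following property. For some $\delta>0$, for $N=\infty$ and with probability one for all large $N$,*
$$
\limsup_{j\to\infty}\|A_j-A^*\|\ge\delta
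$$
*from almost every initial model.*

**Proof of Corollary 3.** In the first case, take a system with a pair of poles sufficiently close to $\pm\mathrm i\omega$, where $\omega_c<\omega<\pi$. In the second, take a system from Theorem 3 with some $\omega_l>\omega_c$ and small $\sigma$. Then $\Gamma$ has an eigenvalue with real part below $1/2$, and no eigenvalue equal to $0$ or $1$. These properties persist under small changes of $(A^*,B^*)$, because $\Gamma$ is continuous. Apply Theorem 2. ∎

Thus Statement 3 of Theorem 1 in [6] does not hold for the algorithm run on sampled outputs. The failure is not caused by reflection at the Nyquist frequency. Lemmas 3–5 have the same proofs when $\mathcal A$ is replaced by the set of all stable monic polynomials and only unstable poles are reflected. Corollary 3 therefore holds for that implementation too.

## 4 Examples

The values below are evaluated from the formulas of Section 3. They are not simulation results.

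**A convergent case.** The example in [6] is $G^*(p)=1/(0.04p^2+0.2p+1)$, with a ZOH input and $h=0.1$. Its normalised poles are approximately $-0.25\pm0.433\mathrm i$. Fit it with $n=2$, $m=1$ and a FOH on the output. Then $q\approx0.026$. Each large-sample step reduces $|A_j(\lambda_l)|$ by a factor of at least 38, however poor the current model is. The local convergence factors are approximately $0.021$ for a FOH and $0.24$ for a ZOH.

**A divergent case.** Take $h=1$, $A^*(p)=p^2+0.2p+9.01$ and a full numerator. The poles $-0.1\pm3\mathrm i$ satisfy the Nyquist condition. For a FOH,
$$
K_y(-0.1\pm3\mathrm i)\approx0.442\mp0.026\mathrm i,\qquad |1-1/K_y|\approx1.26 .
$$
The true system is an unstable fixed point for every input satisfying our assumptions, even without noise.

**The full-numerator hypothesis cannot be omitted from Theorem 1.** Take $n=2$, $m=0$ and $B^*=1$, with a ZOH input and a FOH output. Fix an input satisfying Assumption 3 whose spectral measure $\mu$ is supported in $2\pi/3<|\omega|\le\pi$.

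Let $A^*\to p^2$, so that $q\to0$. The filters in (16) converge uniformly on the support of $\mu$. Put $\gamma=(z+1)/(2(z-1))$. After removing the common factor $1/(z-1)$, the standard hold equivalents of integrators give
$$
\mathcal W\to\operatorname{span}\{\gamma\},\qquad
t(p)\to\gamma^2-\tfrac1{12},\qquad t(1)\to\gamma^3-\tfrac16\gamma,
$$
$$
r(p)\to\gamma^2,\qquad r(1)\to\gamma^3-\tfrac1{12}\gamma .
$$
On the unit circle, $\gamma=-\mathrm i\xi$ with $\xi=\tfrac12\cot(\omega/2)$. Even and odd real polynomials in $\gamma$ are therefore orthogonal. The limiting Gram matrix is non-singular by Assumption 3. Hence the eigenvalues of $\Gamma$ tend to $1$ and
$$
\kappa=\frac{\int\xi^2(\xi^2+\frac1{12})\,d\mu'}{\int(\xi^2+\frac1{12})^2\,d\mu'},
\qquad d\mu'=\frac{d\mu}{|z-1|^2}.
$$
Since $\xi^2<1/12$ on the support, $0<\kappa<1/2$. The true system is thus an unstable fixed point whenever its poles are sufficiently small. For this model structure, no bound on the pole moduli guarantees local convergence for all persistently exciting inputs.

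## 5 Conclusion

The output hold does not affect the fixed points of an SRIVC step, but it determines whether the iteration reaches the true system. Under our assumptions, with a full numerator and a FOH on the output, the reflected iteration converges for large samples from almost every initial model when all pole moduli are below $1/\sqrt2$ times the Nyquist frequency. This holds at every order. The fraction cannot be raised beyond $\omega_c/\pi\approx0.886$. With a ZOH on the output, failure occurs already above about $0.603$.

We have not determined the largest fraction between $0.707$ and $0.886$ for which global convergence holds with a FOH. For numerators that are not full, our convergence results are local.

## 6 Appendix

Throughout, $\nu=1$ for a ZOH and $\nu=2$ for a FOH.

**Lemma 1.** *Let $C$ be a real monic polynomial of degree $d$ with zeros in $D_0$, and let $F=Q/C$ with $\deg Q\le d$.*

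*(a) The map $Q\mapsto\tilde C\,[Q/C]$ is a linear bijection of the polynomials of degree at most $d$, and it depends analytically on $C$. For a ZOH, $[F](\infty)=F(\infty)$, so it also restricts to a bijection in degree at most $d-1$.*

*(b) The function $s^{-\nu}\big([F](e^s)-K(s)F(s)\big)$ is analytic near $\overline\Omega$. In particular, $[F](1)=F(0)$, and a pole $\lambda$ of $F$ gives a pole $e^\lambda$ of $[F]$ of the same order.*

*(c) $K\ne0$ on $\overline\Omega$, and $K\ne1$ on $D_0$.*

**Proof of Lemma 1.** The zeros of $K$ are $2\pi\mathrm ik$ with $k\ne0$. On the negative real axis, $K>1$. Let $s=x+\mathrm i\omega\in D_0$ with $\omega\ne0$. For a ZOH,
$$
\operatorname{Im}K(s)=-\int_0^1e^{-x\tau}\sin(\omega\tau)\,d\tau\ne0 .
$$
For a FOH, $K$ is the square of $\int_0^1\cosh(s\tau/2)\,d\tau$. The imaginary part of this integral is
$$
\int_0^1\sinh(x\tau/2)\sin(\omega\tau/2)\,d\tau\ne0 ,
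$$
so the integral is not $\pm1$. This proves (c).

Direct integration gives $[1]=1$ and
$$
\Big[\frac1{p-\lambda}\Big](z)=d_0(\lambda)+\frac{K(\lambda)e^\lambda}{z-e^\lambda}, \tag{18}
$$
where $d_0=0$ for a ZOH and $d_0=(e^\lambda-1-\lambda)/\lambda^2$ for a FOH.

Set $z=e^s$ and subtract $K(s)/(s-\lambda)$. The pole at $s=\lambda$ cancels, so the difference is jointly analytic for $\lambda\in D_0$ and $s$ near $\overline\Omega$. At $s=0$, both terms equal $-1/\lambda$. For a FOH, both also have derivative $-1/\lambda^2$ there. This proves (b) for $F=1/(p-\lambda)$. Differentiation in $\lambda$ and partial fractions prove it in general.

The same formulas show that $\tilde C[F]$ is a polynomial of degree at most $d$, and that $[F](\infty)=F(\infty)$ for a ZOH. If $[F]=0$, then (b) shows that $F$ has no poles and vanishes at zero. Thus $F=0$, which proves bijectivity. Finally, the discretised matrices of a companion realisation are entire functions of the companion matrix. This gives analytic dependence. ∎

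The next lemma recovers $F$ from its hold equivalent by a contour argument of Abel–Plana type.

**Lemma 2.** *Let $F$ be as in Lemma 1 and put $R=[F]$. Define*
$$
w(x)=\frac1{1+e^{-x}}\quad\text{(ZOH)},\qquad
w(x)=\frac1{4\cosh^2(x/2)}\quad\text{(FOH)}.
$$
*Then, as meromorphic functions of $p\in\Omega$,*
$$
F(p)=\frac{R(e^p)}{K(p)}+(-p)^\nu\int_{\mathbb R}\frac{R(-e^x)w(x)}{(x-p)^2+\pi^2}\,dx. \tag{19}
$$
*For a FOH, we also have $F(\infty)=\int_{\mathbb R}R(-e^x)w(x)\,dx$.*

**Proof of Lemma 2.** Put
$$
\Psi(s)=\frac{R(e^s)}{s^\nu K(s)},\qquad \Delta(s)=\Psi(s)-\frac{F(s)}{s^\nu}.
$$
By Lemma 1, $\Delta$ is analytic near $\overline\Omega$. By (1), $\Psi$ has period $2\pi\mathrm i$, and
$$
\Psi(x\pm\mathrm i\pi)=(-1)^{\nu+1}R(-e^x)w(x). \tag{20}
$$
Since $R(0)$ and $R(\infty)$ are finite, $\Psi$ is bounded as $|\operatorname{Re}s|\to\infty$. For a FOH, it decays exponentially.

Apply Cauchy's formula to $\Delta$ on the rectangle $|\operatorname{Re}s|\le X$, $|\operatorname{Im}s|\le\pi$. For large $X$, the rational function $F(s)/(s^\nu(s-p))$ has all its poles inside the rectangle and is $O(s^{-2})$ at infinity. Its integral is zero. In the integral of $\Psi(s)/(s-p)$, the vertical sides contribute $O(1/X)$. Letting $X\to\infty$ gives
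$$
\Delta(p)=\frac1{2\pi\mathrm i}\int_{\mathbb R}\Psi(x+\mathrm i\pi)
\Big(\frac1{x-p-\mathrm i\pi}-\frac1{x-p+\mathrm i\pi}\Big)dx
=\int_{\mathbb R}\frac{\Psi(x+\mathrm i\pi)}{(x-p)^2+\pi^2}\,dx .
$$
Together with (20), this is (19).

For a FOH, integrate the analytic function $s\Delta(s)$ around the same rectangle. Letting $X\to\infty$ gives
$$
F(\infty)=\frac1{2\pi\mathrm i}\oint\frac{F(s)}s\,ds
=\frac1{2\pi\mathrm i}\oint s\Psi(s)\,ds
=-\int_{\mathbb R}\Psi(x+\mathrm i\pi)\,dx .
$$
Use (20) once more. ∎

**Lemma 3.** *For every $N\le\infty$, the coefficients of the linear system (3) are real analytic in $A\in\mathcal A$. With probability one, they and their first derivatives converge locally uniformly to those for $N=\infty$. Hence $T_N\to T_\infty$ in $C^1$ near every point where $T_\infty$ is defined.*

**Proof of Lemma 3.** Each coefficient has the form
$$
\sum_{k,l\ge0}f_k(A)g_l(A)\,\frac1N\sum_{\tau=1}^Nu_{\tau-k}\,x_{\tau-l},
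$$
where $x$ is $u$ or $y$, and samples with non-positive index are set to zero. The pulse responses $f_k$ and $g_l$ are analytic in $A$. They decay exponentially, uniformly on a small complex neighbourhood of any given stable $A$.

By the ergodic theorem, almost surely each inner average converges to its stationary expectation. By the Cauchy–Schwarz inequality, these averages are almost surely bounded uniformly in $k$, $l$ and $N$. Dominated convergence gives uniform convergence on the complex neighbourhood. Cauchy's estimates give convergence of the derivatives. ∎

The last two lemmas use standard arguments from dynamical systems. A similar combination is used in [13] to show that descent methods avoid saddle points.

**Lemma 4.** *Fix $N\le\infty$ and the data. Suppose that $T_N$ is defined and has a non-singular Jacobian at some point of $\mathcal A$. Let $Z$ be a null set. Then, from almost every initial model, the iteration never breaks down and never enters $Z$.*

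**Proof of Lemma 4.** By Cramer's rule, $T_N$ is a quotient of real analytic functions on the connected set $\mathcal A$. The zero set of a non-zero real analytic function is null. Thus $T_N$ is defined, and is a local diffeomorphism, outside a null set.

The map $S$ is also a local diffeomorphism outside a null set. To see this, exclude the polynomials that have a zero on a fold line of $\phi$, and those whose image under $S$ has a repeated zero. In coordinates given by the zeros, these lie in a countable union of hypersurfaces. Near any other polynomial, $S$ moves each zero by a fixed isometry.

A map that is a local diffeomorphism outside a null set pulls null sets back to null sets. The points at which the next step breaks down therefore form a null set, since $\partial\mathcal A$ is null. Take the union of this set, $Z$, and all their iterated preimages. ∎

**Lemma 5.** *Suppose that $T_\infty(A^*)=A^*$, with Jacobian $J$, and that $T_N\to T_\infty$ in $C^1$ near $A^*$. In each case below, there is a closed neighbourhood $\mathcal B\subset\mathcal A_D$ of $A^*$, determined by $T_\infty$ and $D$, for which the conclusion holds for all large $N$ and for $N=\infty$.*

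*(a) If the spectral radius of $J$ is below one, then $T_N$ is a contraction of $\mathcal B$ into itself. Its fixed point tends to $A^*$ as $N\to\infty$.*

*(b) If the spectral radius of $J$ is above one, then the points whose orbits remain in $\mathcal B$ form a null set.*

**Proof of Lemma 5.** Given a norm and $\eta>0$, choose a small closed ball $\mathcal B$ about $A^*$ such that $T_\infty(\mathcal B)\subset\mathcal A_D$ and the Jacobian of $T_\infty$ is within $\eta/2$ of $J$ on $\mathcal B$. For large $N$, no reflection occurs on $\mathcal B$, and $T_N-J$ has Lipschitz constant at most $\eta$ there.

For (a), choose a norm with $\|J\|<1$ and take $\eta<1-\|J\|$. Since $T_N(A^*)\to A^*$, the map $T_N$ is eventually a contraction of $\mathcal B$ into itself. Its fixed point is within $\|T_N(A^*)-A^*\|/(1-\|J\|-\eta)$ of $A^*$.

For (b), write $\mathbb R^n=E_+\oplus E_-$. Here $E_+$ is the invariant subspace for the eigenvalues of modulus above one, and $E_-$ is the invariant subspace for the others. Choose norms and constants $1<\chi_-<\chi_+$ such that
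$$
\|Jx\|\ge\chi_+\|x\|\ \text{ on }E_+,\qquad \|Jx\|\le\chi_-\|x\|\ \text{ on }E_- .
$$
Use the maximum of the two norms on $\mathbb R^n$, and take $\eta<(\chi_+-\chi_-)/2$.

Suppose that two distinct points of $\mathcal B$ have a difference $\delta$ with $\|\delta_-\|\le\|\delta_+\|$. The difference $\delta'$ of their images satisfies
$$
\|\delta'_+\|\ge(\chi_+-\eta)\|\delta_+\|,\qquad
\|\delta'_-\|\le(\chi_-+\eta)\|\delta_+\| .
$$
The inequality between the components is preserved, and the distance grows geometrically. The two orbits cannot both remain in $\mathcal B$. The closed set of points whose orbits do remain there meets each translate of $E_+$ at most once. It is null by Fubini's theorem. ∎
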